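# PENALIZATION AND THE LOSS OF UNIFORM CONTACT STRESS IN SHAPE OPTIMIZATION AT SMALL STRAINS

Claude

*Autonomous unpublished manuscript*

**Summary.** The contact boundary of a plane elastic body on a rigid frictionless foundation is designed by minimizing the potential energy, with the contact condition replaced by a quadratic penalty law. Loads, gaps and admissible slopes are of order $\delta$, the scaled penalty parameter is $\varepsilon$, and designs are piecewise linear with step $h\ge0$. The state is not discretized. We let $\delta,\varepsilon,h\to0$ and consider an interval, free of body forces, where the limit design carries load and its constraints are inactive. If $h\gg\delta^2\sqrt\varepsilon$, the contact stress of the optimal designs tends to a constant there. If $h\ll\delta^2\sqrt\varepsilon$ and the tangential surface stress is not identically zero, the optimal designs oscillate with maximal slope. Their penalized pressure still tends to a constant, but on the rigid foundation they lose contact on a definite part of the interval, and the ratio of peak to mean stress tends to infinity.

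## 1. INTRODUCTION

Haslinger, Neittaanmäki and Tiihonen [11] design the contact boundary of an elastic body by minimizing its equilibrium potential energy at a given volume. The attraction of this criterion, seen in their computations, is that it spreads the contact stress evenly. To obtain a differentiable problem they penalize the contact condition, and they prove that a subsequence of the penalized optimal shapes converges uniformly to an optimal shape. Contact stresses, however, depend on the slope of the boundary. We ask whether a design found by penalization has a uniform contact stress when it is placed on the rigid foundation.

We answer this in the small strain limit, on a *free interval*: one where the limit design carries load, its constraints are inactive and no body force acts. Without penalization the contact stress tends to a constant there. With penalization, however small the penalty parameter, the ratio of peak to mean stress tends to infinity, unless the tangential surface stress vanishes identically (Theorem 7.1). The penalized pressure gives no warning, since it does tend to a constant. The uniform stress is recovered if the design mesh is coarse relative to the length $\delta^2\sqrt\varepsilon$ (Theorem 6.1), and the failure persists on meshes that are fine relative to it.

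The reason is as follows. A ripple of length and height $\rho$ on a stressed surface releases scaled energy of order $\delta^2\rho^2$. Flattening it against a rigid foundation costs energy of order $\rho^2$, but the penalty charges only $\rho^3/\sqrt\varepsilon$. Short ripples are therefore profitable.

Chapters 3–5 contain estimates and optimality conditions, and the two theorems are proved in Chapters 6 and 7. No regularity of the optimal shapes is assumed. The body is plane and homogeneous, with arbitrary anisotropy, clamped lateral sides and positive gaps at the ends. We do not treat discretization of the state or the borderline case $h\sim\delta^2\sqrt\varepsilon$.

For the design of the gap under a fixed body, constancy of the optimal pressure goes back to [2, 13]. Klarbring and Haslinger [14] derive an almost constant pressure for a variable body, provided the displacement gradients are small; see also the survey [12]. Penalized contact laws remain in use in shape optimization [4, 15]. The energy release by ripples is the Asaro–Tiller–Grinfeld instability [1, 9]. Jagged boundaries are a familiar difficulty of nodal design variables [3], and oscillating second variations are used to prove saturation of constraints in [16]. Lemma 4.2 adapts the pointwise inequality of [6].

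## 2. THE OPTIMAL SHAPE DESIGN PROBLEMS

Let $A,B,C_0,C_2,\ell,\gamma$ be positive constants such that
$$\mathcal U=\Big\{a\in C^{0,1}([0,1])\ \Big|\ 0\le a\le C_0,\ |a'|\le\ell,\ a(0)=A,\ a(1)=B,\ \int_0^1a=C_2\Big\}$$
is not empty. If $1/h$ is an integer, $\mathcal U^h$ consists of those $a\in\mathcal U$ which are affine on each cell $[ih,(i+1)h]$. We put $\mathcal U^0=\mathcal U$. For small $\delta\ge0$ the body occupies
$$\Omega=\{(x_1,x_2)\mid 0<x_1<1,\ \delta a(x_1)<x_2<\gamma\}\subset\Omega_0=(0,1)\times(0,\gamma).$$
It is clamped on its lateral sides $\Gamma_D$. It carries a body force $F\in L^\infty(\Omega_0)^2$ and a traction $P\in L^2(\Gamma_F)^2$ on its top side $\Gamma_F$. The stress $\tau(u)$ is given by Hooke's law with constant coefficients, symmetric and positive definite on symmetric matrices. Set
$$V=\{v\in H^1(\Omega)^2\mid v=0\text{ on }\Gamma_D\},\quad \mathcal A(u,v)=\int_\Omega\tau(u):\nabla v,\quad L(v)=\int_\Omega F\cdot v+\int_{\Gamma_F}P\cdot v .$$
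Traces on the lower boundary are regarded as functions of $x=x_1$. Integrals without a domain are taken with respect to $x$, and $f^\pm=\max(\pm f,0)$.

The state $u\in V$, the gap $g=a+u_2$ and the pressure $p$ satisfy
$$\mathcal A(u,v)=L(v)+\int pv_2\qquad\forall v\in V,\tag{2.1}$$
$$p=(g^-)^2/\varepsilon\ \text{ if }\varepsilon>0;\qquad g\ge0,\ p\ge0,\ \langle p,g\rangle=0\ \text{ if }\varepsilon=0.\tag{2.2}$$

**Problem $\mathbb P(\delta,\varepsilon,h)$.** *Minimize $\mathcal E(a)=\frac12\mathcal A(u,u)-L(u)$ over $a\in\mathcal U^h$.*

Solutions exist by the compactness arguments of [10, 11]. For $h=0$ these are the problems $(\mathbb P)$ and $(\mathbb P_\varepsilon)$ of [11], with shape $\delta a$, loads $\delta F,\delta P$, displacement $\delta u$ and penalty parameter $\delta\varepsilon$. The penalty has the sign for which it opposes penetration. As in [11], its energy is not part of the cost.

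For any design, $\hat u,\hat g,\hat p$ denote the solution of (2.1), (2.2) with $\varepsilon=0$. We call it the *true state*, and $\hat p$ the *true contact stress*.

A pressure $e^{i\xi x}$ on an elastic half-plane produces the normal displacement $c\,e^{i\xi x}/|\xi|$, where $c>0$ depends on the material. We choose the unit of stress so that $c=1$.

Problem $\mathbb P(0,0,0)$ is the gap design problem. It minimizes a strictly convex energy over the convex set of fields admissible for some $a\in\mathcal U$. Hence all its solutions have the same state $u_0$ and pressure $p_0$. Fix a solution $a_0$.

**Definition 2.1.** An open interval $I\Subset(0,1)$ is *free* if $0<a_0<C_0$ on $\bar I$, $\operatorname{ess\,sup}_I|a_0'|<\ell$, $p_0\not\equiv0$ on $I$, and $F=0$ near $\bar I\times\{0\}$.

Variations of $a_0$ of mean zero, accompanied by the opposite variations of $u_{0,2}$, show that
$$p_0=\lambda=\text{const}>0,\qquad a_0=-u_{0,2}\qquad\text{on }I.$$
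Thus $u_0$ is analytic up to $I$ (see [17, Ch. 6]). So are $a_0$ and the tangential stress $\sigma(x)=\tau_{11}(u_0)(x,0)$.

**Example 2.2.** Free intervals with $\sigma\ne0$ occur for every material. Let $A,B<\min(\ell/4,C_0)$. Let $\psi\in C_c^\infty(0.4,0.6)$ satisfy $0\le\psi<C_0$, $|\psi'|<\ell$, and be a positive constant near $\bar I$. Put
$$a_0=(A-\ell x)^++(B-\ell(1-x))^++\psi,\qquad C_2=\int a_0 .$$
Take $p_0\in C_c^\infty(0.3,0.7)$ with $0\le p_0\le\lambda$ and $p_0=\lambda$ on $[0.4,0.6]$. Choose a smooth $u_0\in V$ with $u_{0,2}=-\psi$ and traction $p_0e_2$ on the bottom, affine near $\bar I\times\{0\}$ with stress $\operatorname{diag}(\sigma,-\lambda)$. Define $F,P$ by (2.1). For $a\in\mathcal U$, convexity gives $\mathcal E(a)-\mathcal E(a_0)\ge\int(\lambda-p_0)(a-a_0)\ge0$, because $a\ge a_0$ wherever $p_0<\lambda$.

**Standing assumptions.** We fix a free interval $I$ and sequences $\delta_k>0$, $\varepsilon_k\ge0$, $h_k\ge0$ tending to zero. We let $a_k$ be any solution of $\mathbb P(\delta_k,\varepsilon_k,h_k)$. The index $k$ is usually omitted, limits refer to $k\to\infty$, and
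$$\eta=\sqrt\varepsilon .$$
We pass to subsequences freely, so each of $\varepsilon,h$ may be assumed always zero or always positive. The nodal interpolant of $a_0$ is denoted by $\bar a_0$, with $\bar a_0=a_0$ if $h=0$. Constants $c,C>0$ do not depend on $k$.

## 3. A PRIORI ESTIMATES

The map $(x_1,x_2)\mapsto(x_1,x_2+\delta a(x_1)(1-x_2/\gamma))$ takes $\Omega_0$ onto $\Omega$, and its gradient differs from the identity by $O(\delta)$. Hence the Korn, Poincaré and trace inequalities hold uniformly. Convergence in $H^1$ is understood through this map. We write
$$I_R(x)=(x-R,x+R),\qquad D_R(x)=\{(x_1,x_2)\in\Omega\mid x_1\in I_R(x),\ x_2-\delta a(x_1)<R\},$$
and $\operatorname{av}_S$ for the mean value over $S$. The nontangential maximal function of the gradient is
$$Nv(x)=\sup\{|\nabla v(x_1,x_2)|\ :\ |x_1-x|<x_2-\delta a(x_1)<R_0\},$$
where $R_0$ is a small constant depending on the intervals considered.

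**Lemma 3.1.** *For small $\delta$, all $\varepsilon\ge0$ and all designs in $\mathcal U$, the states are bounded in $H^1$ and their traces are uniformly Hölder continuous. There is a fixed compact interval $J_0\subset(0,1)$ outside which $g>0$, and $\int p\le C$.*

*Proof.* It suffices to take $\varepsilon>0$, since for a fixed shape the penalized states converge to the true one. Comparison with $v=0$ bounds $u$ in $H^1$.

We use hole filling [8]. Fix $x\in[0,1]$ and a small $R$. Put $e(R)=\int_{D_R}|\nabla u|^2$ and $e^*=e(2R)-e(R)$, and let $\chi$ be a cut-off function between $D_R$ and $D_{2R}$. If $\bar D_{2R}$ meets $\Gamma_D$, test (2.1) by $\chi^2u$. Since $pu_2\le0$, we get $e(R)\le Ce^*+CR^2$.

Otherwise test by $\chi^2(u-\bar u)$, where $\bar u$ is the mean over $D_{2R}\setminus D_R$. Let $\bar g$ be the mean of $g$ with weight $\chi^2$. As $p$ is a nonincreasing function of $g$, we have $\int\chi^2p(g-\bar g)\le0$. Moreover $|\bar g-a-\bar u_2|\le C(R+e(2R)^{1/2})$ on $I_{2R}$, and the test field $\chi^2e_2$ gives $\int\chi^2p\le C(\sqrt{e^*}+R^2)$. Thus $e(R)\le Ce^*+\frac12e(2R)+CR^2$.

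In both cases $e(R)\le\vartheta e(2R)+CR^2$ with a fixed $\vartheta<1$. The trace inequality and Campanato's criterion give the Hölder bound. Since $g(0)=A$ and $g(1)=B$, this yields $J_0$. A fixed test field equal to $e_2$ over $J_0$ bounds $\int p$. □

**Lemma 3.2.** *Both $u_k$ and $\hat u_k$ tend to $u_0$ in $H^1$, with uniformly convergent traces, and $a_k\to a_0$ uniformly on $I$.*

*Proof.* Consider first any designs converging uniformly to some $a_*$, and let $u_*$ be the state of $a_*$ for $\delta=\varepsilon=0$. Weak limits of their states satisfy the constraint for $a_*$. For $t>0$ the field $u_*+tx_1(1-x_1)e_2$ has a positive gap for large $k$. Comparing energies and letting $t\to0$ shows that the states converge strongly to $u_*$, so the costs converge too.

Adding to $\bar a_0$ a small bump in $I$ which corrects the volume, we obtain elements of $\mathcal U^h$ converging to $a_0$. Hence every uniform limit of the $a_k$ solves $\mathbb P(0,0,0)$. It has the state $u_0$, and it equals $-u_{0,2}$ on $I$. □

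For $\varepsilon>0$ put $\kappa=2g^-/\varepsilon=2\sqrt p/\eta$. Define the adjoint state $z\in V$ and functions $m,q$ by
$$\mathcal A(z,v)+\int\kappa z_2v_2=-\int pv_2\quad\forall v\in V,\qquad m=-\kappa z_2,\qquad q=m-p.\tag{3.1}$$
Thus $z$ has the traction $qe_2$. For states with $\varepsilon=0$ put $z=0$, $q=0$, $m=p$.

Let $H$ be the Hilbert transform and $\Lambda=H\,d/dx$ the operator with symbol $|\xi|$. For $s>0$ put $\Delta_jf=f(\cdot+js)-f$ and
$$\Lambda_sf=-\frac1s\sum_{j\ne0}c_j\Delta_jf,\qquad c_j=\frac4{\pi(4j^2-1)}>0 .$$
The Fourier series of $|\sin|$ shows that $\Lambda_s=M_s\Lambda$, where $M_s$ has the symbol $|\sin(s\xi/2)|/|s\xi/2|$. So $0\le M_s\le1$ on $L^2$, and $\|(1-M_s)f\|_2\le Cs\|f'\|_2$.

By the Marcinkiewicz multiplier theorem, $M_s$ is uniformly bounded on $L^r$, $1<r<\infty$, and it tends strongly to the identity as $s\to0$. For $\chi\in C_c^\infty$ the commutator $[M_s,\chi]$ has norm $O(s)$ on $L^2$. By interpolation its norm tends to zero on $L^r$.

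If $f\in W^{1,r}(\mathbb R)$ has compact support and $\psi$ is nondecreasing with $\psi(0)=0$, then
$$\int\psi(f)\Lambda f\ge0,\qquad\Lambda f^+\le1_{\{f>0\}}\Lambda f.\tag{3.2}$$
Both inequalities are evident for $\Lambda_s$, and they pass to the limit $s\to0$.

**Lemma 3.3.** *Let $1<r<\infty$, $J\Subset(0,1)$, and let $k$ be large. Then $p,Nu,g'$ are bounded in $L^r(J)$, and $m,q,Nz$ are bounded in $L^{3/2}(J)$. Moreover $\|z\|_{H^1}^2\le C\eta$, $p\rightharpoonup p_0$ and $q\rightharpoonup0$. For $\chi\in C_c^\infty(I)$,*
$$\Lambda(\chi(u_2+a_0))=\chi(p-\lambda)+o(1)\ \text{ in }L^r(\mathbb R),\qquad\Lambda(\chi z_2)=\chi q+o(1)\ \text{ in }L^{3/2}(\mathbb R).\tag{3.3}$$
*The same holds for the true states.*

*Proof.* Let $\varepsilon>0$, and let $0\le\chi_0\in C_c^\infty(0,1)$ equal $1$ on $J_0$. Then $p$ is a nonincreasing function of $\chi_0g$, so $\int p^{r-1}\Lambda(\chi_0g)\le0$ by (3.2). By Lemma A (see the Appendix) and the bound on $a'$,
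$$\|\Lambda(\chi_0g)-p\|_r\le C+C\delta\|p\|_r .$$
Hence $\|p\|_r\le C$ for small $\delta$. Letting $\varepsilon\to0$ at a fixed shape gives the bound for $\varepsilon=0$.

Test (3.1) by $z$. Since $p=\frac12\eta\kappa\sqrt p$, we obtain
$$\mathcal A(z,z)+\int\kappa z_2^2\le C\eta\int p^{3/2}\le C\eta .$$
Thus $\int_{\{p>0\}}m^2/\sqrt p\le C$, and Hölder's inequality bounds $m$ in $L^{3/2}$. Lemma A gives the remaining bounds. The weak limits follow from (2.1) and (3.1). By Lemma A, $\Lambda(\chi u_2)-\chi p$ and $\Lambda(\chi z_2)-\chi q$ are relatively compact, so their weak convergence is strong. This is (3.3). □

## 4. OPTIMALITY CONDITIONS

Call a Lipschitz function $\varphi$ with support in $I$ *admissible* if $a+t\varphi\in\mathcal U^h$ for small $t>0$. By Lemma 3.2, the bounds $0\le a\le C_0$ impose no restriction here. Let $\tilde\varphi$ be a Lipschitz extension to $\Omega$, supported near $I\times\{0\}$, where $F=0$.

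The map $\mathrm{id}+t\delta\tilde\varphi e_2$ takes $\Omega$ onto the body with design $a+t\varphi$. Pulling back leaves $L$ unchanged and replaces $\mathcal A$ by
$$\mathcal A+\mathcal B^t,\qquad\mathcal B^t=t\delta\mathcal B_1+t^2\delta^2\mathcal B_2+O(t^3).$$
The coefficients of the symmetric forms $\mathcal B_1$ and $\mathcal B_2$ are respectively linear and quadratic in $\nabla\tilde\varphi$.

**Lemma 4.1.** *If $\varphi$ is admissible, then*
$$\int m\varphi\le\delta\mathcal B_1(u,\tfrac12u+z)=\delta\int Q\varphi,\tag{4.1}$$
*where $Q$ is independent of $\varphi$ and bounded in $L^{4/3}(I)$. If $\varepsilon>0$ and $\pm\varphi$ are admissible, then*
$$0\le\delta^2\mathcal B_2(u,\tfrac12u+z)+\delta\mathcal B_1(u+z,w)+\tfrac12\mathcal A(w,w)+\frac1\varepsilon\int|z_2|(\varphi+w_2)^2,\tag{4.2}$$
*where $w$ minimizes over $V$ the functional*
$$\Pi(w)=\delta\mathcal B_1(u,w)+\tfrac12\mathcal A(w,w)+\tfrac12\int\kappa(\varphi+w_2)^2 .$$

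*Proof.* Let $\varepsilon>0$, and let $u+w^t$ be the pulled back state of $a+t\varphi$. Monotonicity gives $\|w^t\|_{H^1}=O(t)$. For $v\in V$,
$$\mathcal A(w^t,v)+\mathcal B^t(u+w^t,v)=\int\big(\mathcal R^t-\kappa(t\varphi+w_2^t)\big)v_2,\qquad0\le\mathcal R^t\le(t\varphi+w^t_2)^2/\varepsilon .$$
Hence $w^t/t\to w$. Take $v=z$ here, and $v=w^t$ in (2.1) and (3.1). We find
$$\mathcal E(a+t\varphi)-\mathcal E(a)=-t\int m\varphi+\mathcal B^t(u,\tfrac12u+z)+\mathcal B^t(u+z,w^t)+\tfrac12(\mathcal A+\mathcal B^t)(w^t,w^t)-\int\mathcal R^tz_2 .$$
The terms of order $t$ give the inequality in (4.1), and those of order $t^2$ give (4.2). For $\varepsilon=0$ the inequality in (4.1) follows from the comparison field $u-t\tilde\varphi e_2$.

We have $\mathcal B_1(u,\frac12u+z)=\int_\Omega\Sigma\cdot\nabla\tilde\varphi$, where $\Sigma$ is bilinear in $\nabla u$ and $\nabla(\frac12u+z)$. It is a row of the Eshelby tensor, and it is divergence free near $I\times\{0\}$ because $u$ and $z$ solve the homogeneous system there. Apply Green's formula on upward translates of the boundary and pass to a weak limit. This gives $Q$ with $|Q|\le C\,Nu\,(Nu+Nz)$. Now use Lemma 3.3 with $r=12$. □

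Fix nonnegative $\chi,\chi_1\in C_c^\infty(I)$ with $\chi_1=1$ near $\operatorname{supp}\chi$, and let $s=s_k\to0$. Put
$$d=\chi(p-\lambda),\qquad b=\chi_1(a-a_0),\qquad g_1=\chi_1g,\qquad p_1=\chi_1^2p,$$
$$T_j=z_2^-(\kappa\Delta_jg_1+\Delta_jp_1)\ \text{ if }\varepsilon>0,\qquad T_j=p\,\Delta_jg_1\ \text{ if }\varepsilon=0,\qquad\mathcal D=\frac1s\sum_{j\ne0}c_j\int\chi^2T_j .$$
On $\operatorname{supp}\chi$ we have $T_j\ge0$. For $\varepsilon>0$ this is the convexity of $p_1=(g_1^-)^2/\varepsilon$ in $g_1$. For $\varepsilon=0$ it follows from $pg=0$.

**Lemma 4.2.** *For the states, and also for the true states,*
$$\mathcal D+\int d\,M_sd+\int\chi^2(m-\lambda)\Lambda_sb\to0.\tag{4.3}$$

*Proof.* Let $\varepsilon>0$ and $y=\chi^2z_2$. By (3.3), $\Lambda y=\chi^2q+f$ with $f\to0$ in $L^{3/2}$. On $\{y>0\}$ we have $q=-p-m^-$, and $\chi^2m^-$ vanishes elsewhere. Thus (3.2) gives
$$\int\chi^2m^-\le\int_I|f|\to0,\qquad\Lambda y^+\le|f| .$$
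Also $\Lambda y^+$ is bounded in $L^{3/2}$ and tends weakly to zero. The one-sided bound then implies that it tends to zero in $L^1_{loc}$. At infinity it is $O(\|y\|_1|x|^{-2})$. Consequently $\chi^2m^-$ and $\Lambda y^+$ tend to zero in $L^{4/3}(\mathbb R)$.

Since $\kappa z_2^-=m^+$, and $p_1$ and $\Lambda_sg_1$ are bounded in $L^4$,
$$\mathcal D=-\int\chi^2m^+\Lambda_sg_1-\int p_1\Lambda_sy^-=-\int\chi^2m\Lambda_sg_1+\int\chi^2q\,M_sp_1+o(1).$$
The last expression is valid for $\varepsilon=0$ too. As $g_1\to0$ uniformly and $q\rightharpoonup0$, we may replace $m$ by $m-\lambda$ and $p_1$ by $\chi_1^2(p-\lambda)$. By (3.3),
$$\Lambda_sg_1=\Lambda_sb+M_s(\chi_1(p-\lambda))+o(1)\quad\text{in }L^4 .$$
Commuting $\chi$ with $M_s$, we arrive at
$$\mathcal D=-\int\chi^2(m-\lambda)\Lambda_sb-\int(d+\chi q)M_sd+\int\chi q\,M_sd+o(1).$$
The terms containing $q$ cancel. □

**Lemma 4.3.** *Take $s=h$ if $h>0$, and any $s\to0$ if $h=0$. Then the states satisfy $\mathcal D\to0$ and $M_sd\to0$ in $L^2$.*

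*Proof.* Choose an interval $J\Subset I$ containing $\operatorname{supp}\chi_1$ in its interior. If $h>0$, move its ends to nodes. Put $G=m-\delta Q$, so that $G\rightharpoonup\lambda$ in $L^{4/3}(J)$.

By (4.1), $a'$ maximizes a linear functional among functions $\psi$ on $J$ with $|\psi|\le\ell$ and with $\int_J\psi$ and $\int_Jx\psi$ prescribed. These functions are cellwise constant if $h>0$. A small correction of $\bar a_0'$ is strictly feasible. The Lagrange multiplier rule gives a constant $\lambda_k$ and a function $\mu$ with
$$\mu'=\lambda_k-G,\qquad\bar\mu\,a'=\ell|\bar\mu| .$$
Here $\bar\mu$ is the cellwise mean of $\mu$, and $\bar\mu=\mu$ if $h=0$.

Up to an affine function, $\mu$ is bounded in $W^{1,4/3}$. Hence $\|\mu\|_{W^{1,4/3}}\le C(1+\|\bar\mu\|_1)$. Since $|\bar a_0'|\le\ell-c$ on $J$,
$$c\|\bar\mu\|_1\le\int_J\mu(a-\bar a_0)'\le C\|a-\bar a_0\|_{L^\infty(J)}(1+\|\bar\mu\|_1).$$
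So $\bar\mu\to0$ in $L^1$. It follows that $\mu\to0$ uniformly and $\lambda_k\to\lambda$. Therefore $\chi^2(m-\lambda)=-(\chi^2\mu)'+o(1)$ in $L^{4/3}$.

Extend $a$ to $\mathbb R$ by constants. The bounded function $(a-b)'$ equals $a_0'$ near $\operatorname{supp}\chi$, so $\Lambda_s(a-b)'$ is bounded on $\operatorname{supp}\chi$. Thus
$$\int\chi^2(m-\lambda)\Lambda_sb=\int\chi^2\mu\,\Lambda_sa'+o(1).$$
If $h>0$, then $\Lambda_ha'$ is cellwise constant and $O(1/h)$. We may then replace first $\chi^2$ and next $\mu$ by their cellwise means, with an error $O(\|\mu\|_\infty)$. Finally $\bar\mu\Lambda_sa'\ge0$, because $a'=\pm\ell$ wherever $\pm\bar\mu>0$.

The last term of (4.3) therefore has a nonnegative lower limit. The other two terms are nonnegative, so they tend to zero. It remains to note that $M_s^2\le M_s$. □

## 5. THE PENALIZED STATE ON FINE DESIGN MESHES

In this chapter $\varepsilon>0$ and $h=o(\eta)$.

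**Lemma 5.1.** *We have $p\to\lambda$ in $L^r(I)$ for all $r<\infty$. Moreover*
$$f_k:=|p-\lambda|+|q|+N(u-u_0)+Nz\to0\quad\text{in }L^1_{loc}(I).$$

*Proof.* Use Lemma 4.3 with $s=o(\eta)$. Since $p'=-\kappa g'$, we have $\|d'\|_2\le C/\eta$. Hence $(1-M_s)d\to0$, and so $d\to0$ in $L^2$. With the bounds of Lemma 3.3 this proves the first assertion.

Put $y=\chi(z_2+\eta\sqrt\lambda/2)$. Then
$$\Lambda y=\chi q+o(1),\qquad\chi q=-\kappa y+\chi(\sqrt{\lambda p}-p).$$
Taking $\psi=\operatorname{sign}$ in (3.2), we get $\int\kappa|y|\to0$. So $q\to0$ in $L^1_{loc}(I)$, and hence in $L^{4/3}_{loc}(I)$. The traction of $u-u_0$ is $(p-\lambda)e_2+O(\delta)$ locally on $I$. Apply Lemma A with $r=4/3$ to $u-u_0$ and to $z$. □

Fix $J\Subset I$ and $K>0$, and let $\omega_k\to0$ sufficiently slowly. Call $x\in J$ *good* if
$$\operatorname{av}_{I_R(x)}f_k\le\omega_k,\qquad\int_{D_R(x)}|\nabla z|^2\le K\eta R\qquad\text{for all }R\le R_0.\tag{5.1}$$
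By the weak type inequality for the maximal function, the other points of $J$ have measure at most $C/K+o(1)$.

Let $x_k\to x_*$ be good points, and centre $I_R$ and $D_R$ at $x_k$. Put
$$U=\nabla u_0(x_*,0),\qquad\beta(x)=a(x)-a(x_k)-a_0'(x_*)(x-x_k).$$
At height $y$ above the boundary in $D_R$, any field satisfies $|\nabla v|\le\min\big(Nv(x_1),\ y^{-1}\|Nv\|_{L^1(I_{2R})}\big)$. Hence $\|\nabla v\|_{L^2(D_R)}\le C\|Nv\|_{L^1(I_{2R})}$, and (5.1) gives
$$\sup_{R\le\eta}\operatorname{av}_{D_R}\big(|\nabla u-U|^2+|\nabla z|^2\big)\to0.\tag{5.2}$$
The functions $p,q$ are continuous, so $p(x_k)\to\lambda$ and $m(x_k)\to\lambda$. The derivative of the trace of a field $v$ is bounded by $CNv$. Thus, uniformly on $I_\eta$,
$$\begin{aligned}g(x)&=g(x_k)+\beta(x)+o(|x-x_k|),&g(x_k)&=-\eta(\sqrt\lambda+o(1)),\\ z_2(x)&=z_2(x_k)+o(|x-x_k|),&z_2(x_k)&=-\tfrac12\eta(\sqrt\lambda+o(1)).\end{aligned}\tag{5.3}$$

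## 6. CONVERGENCE OF THE CONTACT STRESSES

**Theorem 6.1.** *Under the standing assumptions of Chapter 2, suppose that either $\varepsilon_k=0$ for all $k$, or $\varepsilon_k>0$ and*
$$h_k/(\delta_k^2\sqrt{\varepsilon_k})\to\infty .$$
*Then $a_k'\to a_0'$ and $\hat p_k\to\lambda$ in $L^r(I)$ for every $r<\infty$.*

*Proof.* It is enough to show that $a'\to a_0'$ in measure on $I$. Indeed, then $\Lambda_sb\to0$ in $L^4$. Apply Lemma 4.2 to the true states, with $s_k$ so small that $(1-M_s)d\to0$. It gives $\chi(\hat p-\lambda)\to0$ in $L^2$, and the bounds of Lemma 3.3 do the rest. We distinguish three cases.

*Case 1: $\varepsilon=h=0$.* Lemma 4.3 with sufficiently small $s_k$ gives $p\to\lambda$ in $L^2_{loc}(I)$. Then $u_2'\to-a_0'$ by (3.3). Since $a'=-u_2'$ a.e. on $\{p>0\}$, the assertion follows.

*Case 2: $h>0$ and $h\ge c\eta$.* Take $s=h$, an interval $J\Subset I$, and $\chi=1$ near $\bar J$. For $\varepsilon>0$, fixed $j$ and large $k$, we have on $J$
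$$T_j=m^+g^+(\cdot+jh)+z_2^-(\Delta_jg^-)^2/\varepsilon .$$
Consequently $m^+|\Delta_jg|\le T_j+(2g^-m^+T_j)^{1/2}$, which is also true for $\varepsilon=0$. As $\int g^-m^+\le C\eta\le Ch$ and $\mathcal D\to0$, we obtain $h^{-1}\int_Jm^+|\Delta_jg|\to0$.

The symbols of $\Delta_1/h$ and $\Lambda_h$ have the same modulus. So (3.3) and Lemma 4.3 give $h^{-1}\Delta_j(u_2+a_0)\to0$ in $L^2(J)$, and by interpolation in $L^4(J)$. Put $f=h^{-1}\Delta_1(a-\bar a_0)$. This function is affine on cells, and its nodal values are the slopes of $a-\bar a_0$. We have shown that
$$\int_Jm^+|f(\cdot+jh)|\to0\quad\text{for every }j.\tag{6.1}$$

Fix an integer $n$. The moving average over $I_{nh}(x)$ has a symbol dominated by that of $M_h$, so the moving average of $d$ tends to zero. That of $\Lambda(\chi z_2)$ has $L^2$ norm at most $C(nh)^{-1/2}\|z\|_{H^1}\le Cn^{-1/2}$. By (3.3) and Lemma 3.3, all $x\in J$ outside a set of measure $C/n+o(1)$ therefore satisfy
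$$I_{(n+1)h}(x)\subset J,\qquad\operatorname{av}_{I_{nh}(x)}m\ge\lambda/2,\qquad\operatorname{av}_{I_{(n+1)h}(x)}|m|^{3/2}\le n .$$
For such $x$, some cell $Z\subset I_{(n+1)h}(x)$ has $\operatorname{av}_Zm^+\ge\lambda/4$. Then $m^+\ge\lambda/8$ on a fraction of $Z$ bounded below in terms of $n$. Hence $\sup_Z|\psi|\le C_n\operatorname{av}_Z(m^+|\psi|)$ for every affine $\psi$. Apply this to $f(\cdot+jh)$, where $Z+jh$ is the cell of $x$:
$$|a'-\bar a_0'|(x)\le C_n\sum_{|j|\le n+1}\operatorname{av}_{I_{(n+1)h}(x)}\big(m^+|f(\cdot+jh)|\big).$$
By (6.1), the integral of the right side over these $x$ tends to zero. Now let $n\to\infty$.

*Case 3: $\delta^2\eta\ll h\ll\eta$.* Take good points $x_k\to x_*$. By (5.3), for a small fixed $c_0$ we have $g<0$ on $I_{c_0\eta}$. There $p=g^2/\varepsilon$ and $m=2gz_2/\varepsilon$, so that
$$m-m(x_k)=-\frac{\sqrt\lambda}\eta\beta+o\Big(\frac{|x-x_k|}\eta\Big),\qquad|p-p(x_k)|+|q-q(x_k)|\le C\frac{|x-x_k|}\eta.\tag{6.2}$$

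Let $\Phi(R)$ be the root mean square oscillation of $(\nabla u,\nabla z)$ on $D_R$, for $R\le c_0\eta$. Flattening $D_R$ by a shear changes the coefficients by $O(\delta)$. Compare $u$ and $z$ with the solutions for constant coefficients and constant traction which have the same values on the other three sides. By (5.2), (6.2) and the boundary estimates for constant coefficients, for $0<t<1$,
$$\Phi(tR)\le Ct\,\Phi(R)+C_t(\delta+R/\eta).$$
Iteration with a small fixed $t$ gives $\Phi(R)\le C(\delta+(R/\eta)^{1/2})$.

Let $\varphi$ be admissible and supported in $\bar I_R$, with $|\varphi'|\le2\ell$. Extend it to $D_R$ with bounded gradient. Since $\int\varphi=0$, a constant vector $\Sigma$ contributes only $\int\Sigma\cdot(\delta a',-1)\varphi=O(\delta R^2)$ to $\mathcal B_1$. So the right side of (4.1) is at most $C\delta R^2(\delta+(R/\eta)^{1/2})$. This is $o(R^3/\eta)$ for $R\ge h$. With (6.2) we obtain
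$$\int\beta\varphi\ge-o(R^3),\quad\text{uniformly for }h\le R\le c_0\eta.\tag{6.3}$$

The slopes of $\beta$ lie in $[-\ell-a_0'(x_*),\ \ell-a_0'(x_*)]$, which contains $0$ in its interior. Suppose that $\operatorname{osc}_{I_R}\beta\le\vartheta R$ and $R\ge n_0h$, where $\vartheta$ is a small and $n_0$ a large constant. Work on the largest interval in $\bar I_R$ with nodal ends. Let $\beta_{\min},\beta_{\max}$ be the least and greatest functions with these slope bounds and with the end values of $\beta$. For a constant $\nu$, let $\beta_\nu$ be the nodal interpolant of the median of $\beta_{\min},\nu,\beta_{\max}$.

By continuity, some $\nu$ between $\min\beta$ and $\max\beta$ makes $\varphi=\beta_\nu-\beta$ of mean zero. This $\varphi$ is admissible. The median has at most three affine pieces, and $\beta_\nu=\nu$ on $I_{R/2}$. Since the median is the projection of $\nu$ onto $[\beta_{\min},\beta_{\max}]$, we have $(\beta_\nu-\nu)\varphi\le0$, except on at most two cells where $|\beta_\nu-\nu|\le Ch$. By (6.3),
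$$\int\varphi^2=\int(\beta_\nu-\nu)\varphi-\int\beta\varphi\le Ch^{3/2}\|\varphi\|_2+o(R^3).$$
Therefore
$$\int_{I_{R/2}}(\beta-\nu)^2\le Ch^3+o(R^3).\tag{6.4}$$
As $\beta$ is Lipschitz, this implies $\operatorname{osc}_{I_{R/2}}\beta\le Ch+o(R)\le\vartheta R/2$. So the step can be repeated.

It can be started at $R=c_0\eta$. There $g=-\eta\sqrt p$, and (5.1), (5.3) give $\operatorname{osc}\beta=o(\eta)$. Stop when $R$ is comparable to $nh$, with $n$ large and fixed. Then (6.4) and the inverse inequality on cells give
$$\limsup\operatorname{av}_{I_{nh}(x_k)}|a'-a_0'|^2\le C/n .$$
This holds for every sequence of good points. Integrate over $J$, and let $n,K\to\infty$. □

## 7. OSCILLATION OF THE PENALIZED OPTIMAL SHAPES

**Theorem 7.1.** *Under the standing assumptions of Chapter 2, suppose that $\sigma\not\equiv0$ on $I$, that $\varepsilon_k>0$, and that*
$$h_k/(\delta_k^2\sqrt{\varepsilon_k})\to0 ,$$
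*which includes $h_k=0$. Then:*

(i) *the penalized pressures $p_k$ tend to $\lambda$ in $L^r(I)$ for every $r<\infty$;*

(ii) $\operatorname{meas}\{x\in I:\ |a_k'(x)|<\ell\}\to0$;

(iii) *for every open interval $J\subset I$, the true contact set satisfies*
$$\limsup\operatorname{meas}\{x\in J:\ \hat g_k=0\}\le\int_J\frac2\pi\arctan\frac{\sinh(\pi\lambda/2\ell)}{\cos(\pi a_0'/2\ell)}\,dx<\operatorname{meas}J;$$

(iv) *for every such $J$ and every $M>0$,*
$$\liminf\operatorname{meas}\{x\in J:\ \hat p_k>M\}>0 .$$
*In particular $\operatorname{ess\,sup}_J\hat p_k\to\infty$, although $\operatorname{av}_J\hat p_k\to\lambda$.*

When $\lambda$ and $a_0'$ are small compared with $\ell$, the integrand in (iii) is about $\lambda/\ell$.

For the proof we need a bound on the effect of a ripple at a distance. We keep the notation of Chapter 5.

**Lemma 7.2.** *Let $x_k$ be good points and $\rho=o(\eta)$. Let $W=W_k\in V$ satisfy $\mathcal A(W,W)+\int\kappa W_2^2\le C$. Assume that $\mathcal A(W,v)+\int\kappa W_2v_2=0$ for all $v\in V$ which equal a constant multiple of $e_1$ on $D_\rho$. Then $\int|z_2|W_2^2=o(\varepsilon)$.*

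*Proof.* Put
$$e(R)=\int_{\Omega\setminus D_R}|\nabla W|^2+\int_{(0,1)\setminus I_R}\kappa W_2^2,\qquad Y(R)=R^{-2}\min_{t\in\mathbb R}\int_{D_{2R}\setminus D_R}|W-te_1|^2 .$$
Let $\eta\le R\le R_0/2$. Test by $te_1+\chi^2(W-te_1)$, where $\chi=0$ on $D_R$ and $\chi=1$ outside $D_{2R}$. Korn's inequality gives
$$e(2R)\le CY(R).\tag{7.1}$$
By (5.1), $\kappa\ge c/\eta$ on at least half of $I_{2R}\setminus I_R$. The Poincaré and trace inequalities therefore give
$$Y(R)+\big(\operatorname{av}_{I_{2R}\setminus I_R}W_2^4\big)^{1/2}\le Ce(R).\tag{7.2}$$

Flatten the boundary, divide lengths by $\eta$, and subtract a multiple of $e_1$ from $W$. A weak limit $W_\infty$ on the half-plane has finite energy and satisfies $\mathcal A(W_\infty,v)+2\sqrt\lambda\int W_{\infty,2}v_2=0$. This holds first for $v$ vanishing near the origin, and then for all compactly supported $v$, since a point has zero capacity. Testing by $W_\infty$ with cut-offs at infinity shows that it is a constant multiple of $e_1$. By compact embedding and (7.1),
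$$e(2\eta)\to0,\qquad\operatorname{av}_{I_{2\eta}}W_2^4\to0.\tag{7.3}$$

Next take any $R=R_k$ with $\eta\ll R\ll1$ and $e(R)>0$. Divide lengths by $R$, and $W$ by $e(R)^{1/2}$. Since $R\kappa\to\infty$ in measure, a weak limit $W_\infty$ solves the homogeneous system outside the unit box $D_1$, with zero normal displacement and zero tangential traction. The $L^2$ norm of its gradient is at most one.

Cut $W_\infty$ off to a multiple of $e_1$ inside $D_2$. The resulting field $\zeta$ satisfies $|\mathcal A(\zeta,v)|\le C\|\nabla v\|_{L^2(D_3)}$ for all fields $v$ of finite energy with $v_2=0$ on the boundary. Let $v$ solve this half-plane problem with a source $\operatorname{div}f$, where $f$ is supported outside $D_n$, $n\ge6$. The boundary gradient estimate for constant coefficients gives $\|\nabla v\|_{L^2(D_3)}\le Cn^{-1}\|f\|_2$. By duality, the energy of $W_\infty$ outside $D_n$ is at most $Cn^{-2}$. With (7.1) and compact embedding, this gives $\limsup e(nR)/e(R)\le Cn^{-2}$.

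Fix $n$ with $Cn^{-2}<n^{-7/4}$. By contradiction, there is $n_1$ such that $e(nR)\le n^{-7/4}e(R)$ whenever $k\ge n_1$ and $n_1\eta\le R\le1/n_1$. Hence, with a fixed small $R_1$,
$$e(R)\le C(\eta/R)^{7/4}e(2\eta)\qquad(2\eta\le R\le R_1).$$

By (5.3), the second bound in (5.1) and summation over dyadic scales, $\operatorname{av}_{I_R}z_2^2\le C\eta R$ for $\eta\le R\le R_0$. With (7.2) we get
$$\int_{I_{2R}\setminus I_R}|z_2|W_2^2\le CR\sqrt{\eta R}\,e(R)\le C\eta^2(\eta/R)^{1/4}e(2\eta).$$
Sum over dyadic $R\ge2\eta$. The part outside $I_{R_1}$ is at most $C\|z\|_{H^1}e(R_1)\le C\eta^{9/4}$, and the part over $I_{2\eta}$ is $o(\eta^2)$ by (7.3). The total is $o(\eta^2)$. □

*Proof of Theorem 7.1.* Assertion (i) is contained in Lemma 5.1.

*Assertion* (ii). Suppose that it fails. As $\sigma$ is analytic, its zeros are isolated. So, along a subsequence, there are sets $S_k$ of measure at least $c$ on which $\operatorname{ess\,sup}|a_k'|<\ell$. They lie in a fixed compact subinterval of $I$ where $\sigma\ne0$, and they are unions of cells if $h>0$.

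Choose $\rho=\rho_k>0$ with
$$h\ll\rho\ll\delta^2\eta .$$
By Fubini's theorem, the points $x$ with $\operatorname{meas}(S_k\cap I_\rho(x))\ge c'\rho$ have measure at least $c'$, for some $c'>0$. For large $K$ we can therefore choose good points $x_k\to x_*$ with this property, and $\sigma(x_*)\ne0$.

Let $S$ be $S_k\cap I_\rho$ with the incomplete cells removed. Define $\varphi$, vanishing to the left of $I_\rho$, by
$$\varphi'(x)=1_S(x)\,\psi_k\big((\bar x-x_k)/\rho\big).$$
Here $\bar x$ is the midpoint of the cell of $x$, or $\bar x=x$ if $h=0$. The polynomial $\psi_k$ has degree at most two and norm one, and is chosen so that $\int\varphi'=\int x\varphi'=0$. Then $\pm\varphi$ are admissible. The rescaled functions $\varphi'(x_k+\rho\,\cdot)$ have a weak limit $\phi\ne0$, because $\phi$ is the product of a nonzero density and a nonzero polynomial.

Extend $\varphi$ to $\tilde\varphi$, supported in $\bar D_\rho$ with bounded gradient, and let $w$ be as in Lemma 4.1. By (5.3), $\Pi(0)\le C\rho^3/\eta=o(\delta^2\rho^2)$. With (5.2) this gives
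$$\mathcal A(w,w)+\int\kappa w_2^2\le C\delta^2\rho^2 .$$
Thus Lemma 7.2 applies to $w/(\delta\rho)$. Together with (5.2) and (5.3), it shows that every term of (4.2) containing $z$ is $o(\delta^2\rho^2)$. As $w$ minimizes $\Pi$,
$$0\le\tfrac12\delta^2\mathcal B_2(u,u)+\Pi(w^\circ)+o(\delta^2\rho^2)\qquad\text{for every }w^\circ\in V.\tag{7.4}$$

Let $\zeta\in C_c^\infty(\mathbb R^2)$, and take
$$w^\circ=\delta(\tilde\varphi\,Ue_2+\zeta_\rho e_1),\qquad\zeta_\rho(X)=\rho\,\zeta\big((X-(x_k,\delta a(x_k)))/\rho\big).$$
The boundary term in $\Pi(w^\circ)$ is $O(\rho^3/\eta)$. In the other terms we may replace $\nabla u$ by $U$, by (5.2). Write $\mathcal W$ for the elastic energy density. The resulting integrand is the coefficient of $t^2$ in
$$(1+t\delta\,\partial_2\tilde\varphi)\ \mathcal W\Big(U+t\delta\,(e_1\otimes\nabla\zeta_\rho)(\mathrm{Id}+t\delta\,e_2\otimes\nabla\tilde\varphi)^{-1}\Big).$$
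The stress belonging to $U$ is $\operatorname{diag}(\sigma(x_*),-\lambda)$. So this coefficient equals
$$\delta^2\big[\sigma(x_*)(\partial_1\zeta_\rho\,\partial_2\tilde\varphi-\partial_2\zeta_\rho\,\partial_1\tilde\varphi)+\mathcal W(e_1\otimes\nabla\zeta_\rho)\big].$$
The integral of the Jacobian over $\Omega$ is $\int\zeta_\rho\varphi'$. Divide (7.4) by $\delta^2\rho^2$ and pass to the limit:
$$0\le\sigma(x_*)\int\phi\,\zeta(\cdot,0)+\int_{\{x_2>0\}}\mathcal W(e_1\otimes\nabla\zeta).$$
The first term is a nonzero linear functional of $\zeta$, and the second is quadratic. This is a contradiction.

*A lower semicontinuity property.* Let $\Psi$ be uniformly continuous on $\{\operatorname{Re}\ge0\}\subset\mathbb C$ and subharmonic in its interior. Assume that $\Psi$ or $\Psi-\operatorname{Re}$ is bounded. Put $\Theta_k=\hat p-i\hat u_2'$ and $\Theta_0=\lambda+ia_0'$. We claim that
$$\liminf\int_J\Psi(\Theta_k)\ge\int_J\Psi(\Theta_0).\tag{7.5}$$

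Let $Z_k=\hat p+iH\hat p$. Apply Lemma A with a cut-off equal to $1$ on $J_0\cup I$. It gives $\Theta_k=Z_k+it_k$ on $I$, with real functions $t_k$ converging strongly in $L^2(I)$. The $Z_k$ are boundary values of holomorphic functions on the upper half-plane with nonnegative real parts. They converge weakly in the Hardy space $H^2$ to some $Z_0$.

For real $t$, the subharmonic function $\Psi(Z_k+it)$ is bounded above by the Poisson integral of its boundary values. Let $k\to\infty$ at an interior point, and then let this point approach the real axis. We find that every weak limit of $\Psi(Z_k+it)$ is at least $\Psi(Z_0+it)$ a.e. Approximate $\lim t_k$ by step functions and use the uniform continuity of $\Psi$. This proves (7.5).

*Assertions* (iii) *and* (iv). Almost everywhere on $\{\hat g=0\}$ we have $\operatorname{Im}\Theta_k=a'$. By (ii), this is $\pm\ell$ outside a set of vanishing measure. On $\{\hat g>0\}$ we have $\operatorname{Re}\Theta_k=0$.

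Let $\Psi$ be bounded and harmonic in the half-strip $\{\operatorname{Re}>0,\ |\operatorname{Im}|<\ell\}$. Let it vanish on the long sides and have continuous, compactly supported data between $0$ and $1$ on the short side. Extend it by zero. Then (7.5) gives
$$\liminf\operatorname{meas}\{x\in J:\ \hat g>0\}\ge\int_J\Psi(\Theta_0).$$
As the data increase to $1$, $\Psi(\Theta_0)$ increases to the harmonic measure of the short side, which is
$$\frac2\pi\arctan\frac{\cos(\pi a_0'/2\ell)}{\sinh(\pi\lambda/2\ell)} .$$
This proves (iii).

Finally, remove the two segments $[0,M]\pm i\ell$ from the right half-plane. Let $\Psi$ be $\operatorname{Re}$ minus the bounded harmonic function on this domain with boundary values $\operatorname{Re}$. Then $\Psi$ vanishes on the segments and on the imaginary axis. Elsewhere it is harmonic with $0<\Psi\le\operatorname{Re}$. It is therefore subharmonic, and (7.5) applies. Since $\hat p$ is bounded in $L^2$,
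$$0<\int_J\Psi(\Theta_0)\le\liminf\int_{J\cap\{\hat p>M\}}\hat p\le C\liminf\big(\operatorname{meas}\{x\in J:\ \hat p>M\}\big)^{1/2}.$$
This proves (iv). □

For $h=0$ no relation between $\delta_k$ and $\varepsilon_k$ has been imposed. Arguing by contradiction, we obtain from the two theorems a statement for fixed data.

**Corollary 7.3.** *Let $I$ be a free interval with $\sigma\not\equiv0$. There is $c>0$ such that for every $M$ one can find $\delta_0>0$ with the following property. If $0<\delta,\varepsilon\le\delta_0$, if $a^*$ solves $\mathbb P(\delta,0,0)$ and $a$ solves $\mathbb P(\delta,\varepsilon,0)$, then*
$$\|a'-(a^*)'\|_{L^1(I)}\ge c,\qquad\|\hat p(a)-\hat p(a^*)\|_{L^1(I)}\ge c,\qquad\operatorname{ess\,sup}_I\hat p(a)>M .$$

For such data, the convergence of shapes as $\varepsilon\to0$ in [11, Theorem 4.1] extends neither to their slopes nor to their true contact stresses.

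## APPENDIX

The following lemma is a small slope version of the layer potential method of [7].

**Lemma A.** *Let $J'\Subset J\Subset(0,1)$ be intervals, $0<\gamma'<\gamma$, $1<r<\infty$ and $a\in\mathcal U$, and let $\delta$ be sufficiently small. Suppose that $v\in H^1(\Omega)^2$, $f\in L^\infty(\Omega)^2$ and $t\in L^r(J)^2$ satisfy*
$$\mathcal A(v,w)=\int_\Omega f\cdot w+\int_Jt\cdot w$$
*for all $w\in V$ vanishing outside $J\times[0,\gamma')$. Put $[v]=\|v\|_{H^1}+\|f\|_\infty+\|t\|_1$. Then*
$$\|Nv\|_{L^r(J')}+\|v'\|_{L^r(J')}\le C(\|t\|_r+[v]).\tag{A.1}$$
*If $t_1=0$ and $\chi\in C_c^\infty(J')$, then*
$$\Lambda(\chi v_2)=\chi t_2+[v]\,f_0+f_1,\qquad\|f_1\|_r\le C\delta(\|t\|_r+[v]),\tag{A.2}$$
*where $f_0$ lies in a compact subset of $L^r(\mathbb R)$ independent of $v,a,\delta$.*

*Proof.* Extend $a$ by constants, and let $D=\{x_2>\delta a(x_1)\}$. Let $\mathcal G$ be the fundamental matrix of the system. Let $\mathcal S\psi$ be the single layer potential with density $\psi\,dx$ on $\partial D$, defined up to a constant. The boundary value of $\nabla\mathcal S\psi$ is the sum of a jump term, which depends smoothly on $\delta a'$, and a singular integral with kernel
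$$\frac1{x-y}\,\nabla\mathcal G\Big(1,\ \delta\,\frac{a(x)-a(y)}{x-y}\Big).$$
By [5], the singular integral with kernel $(a(x)-a(y))^n/(x-y)^{n+1}$ has norm at most $C_r^{n+1}\|a'\|_\infty^n$ on $L^r$. The nontangential maximal function of $\nabla\mathcal S\psi$ is likewise bounded in $L^r$ by $C\|\psi\|_r$. Expanding $\nabla\mathcal G(1,\cdot)$ in a power series, we see that the boundary operator differs by $O(\delta)$ in norm from the one for $\delta=0$.

For $\delta=0$, the map from $\psi$ to the traction of $\mathcal S\psi$ is a Fourier multiplier depending only on $\operatorname{sign}\xi$. It is invertible. Indeed, a decaying mode without traction vanishes above the line, hence also below it, and so its density is zero. Thus for small $\delta$ the traction problem in $D$ is solved in $L^r$ by a Neumann series. By our choice of units, the solution with traction $\tilde t$ satisfies
$$(\mathcal S\psi)_2'=-H\tilde t_2+(k_1+k_2H)\tilde t_1+O(\delta)\|\tilde t\|_r\quad\text{in }L^r,\tag{A.3}$$
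with material constants $k_1,k_2$.

Take a smooth product cut-off $\theta$, supported in $J\times(-\gamma',\gamma')$ and equal to $1$ near $\bar J'\times\{0\}$. The body force of $\theta v$ is bounded by $C[v]$ in $L^2$, and also in $L^\infty$ near $\bar J'\times\{0\}$. Let $v^0$ be its volume potential. Then $\nabla v^0$ belongs to $H^1_{loc}$, is Hölder continuous near $\bar J'\times\{0\}$, and is $O(|X|^{-1})$ at infinity, with bounds $C[v]$.

The traction of $\theta v-v^0$ is therefore $\tilde t=\theta t+t^0+O(\delta)[v]$. Here $t^0$ is bounded by $C[v]$ in every $L^{r_0}(\mathbb R)$, $1<r_0<\infty$, and in a Hölder norm near $\bar J'$. Let $\mathcal S\psi$ have the traction $\tilde t$, with $\psi\in L^r\cap L^{r_0}$ and $r_0\le r$ close to $1$.

The field $v^1=\theta v-v^0-\mathcal S\psi$ solves the homogeneous system in $D$ without traction. By hole filling, unless it is constant, its energy in a box of size $R$ grows at least like $R^\nu$, with $\nu>0$ independent of $\delta$. On the other hand, the maximal function bound implies $\nabla\mathcal S\psi\in L^{2r_0}(D)$, by the argument preceding (5.2). So this energy is $O(R^{2-2/r_0})$. Choosing $2-2/r_0<\nu$, we conclude that $v^1$ is constant. This proves (A.1).

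Now let $t_1=0$. The contributions of $v^0$, $t^0$ and $\chi'v_2$ to $(\chi v_2)'$ lie in $[v]$ times a compact subset of $L^r$, up to $O(\delta)[v]$. So does $[H,\chi](\theta t_2)$, because the commutator has a smooth kernel with decay $|x|^{-1}$. By (A.3), $(\chi v_2)'$ equals $-H(\chi t_2)$ plus terms of the two kinds in (A.2). Applying $H$ completes the proof. □
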